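# The interface of a diffusion in a composite medium: dimension-free minimax rates from a single path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion in $\mathbb R^d$, $d\ge2$, whose coefficients jump across an unknown hypersurface of Hölder smoothness $s>1$, is observed at $n$ equidistant times in $[0,1]$. We determine the minimax rate for recovering the hypersurface where the path meets it. If the invariant density jumps, as it does for oscillating Brownian motion, the rate is $n^{-s/(s+1)}$ for every $d\ge3$ and $(n\log n)^{-s/(s+1)}$ for $d=2$. It is attained from the unordered positions, without knowledge of the coefficients. If the diffusivity jumps according to Fick's law, the rates are $n^{-3s/(4s+2)}$ and $(n^{3/2}\log n)^{-s/(2s+1)}$. Thus the exponent depends on the interface condition but not on the dimension, and the error is always of smaller order than a single step of the observed path.

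## 1. Introduction

Let $X$ be the diffusion in $\mathbb R^d$, $d\ge2$, with $X_0=x_0$ and generator
$$\mathscr Lu=\frac1{2m}\operatorname{div}(A\nabla u).\tag{1.1}$$
The invariant density $m$ and the matrix field $A$ are measurable, with $\Lambda^{-1}\le m\le\Lambda$, $|A|\le\Lambda$ and $y\cdot Ay\ge\Lambda^{-1}|y|^2$. The matrix $A$ need not be symmetric. We observe $\xi_k=X_{k/n}$, $k=0,\dots,n$.

The medium has two phases, separated by an unknown interface $\Gamma=\{f=0\}$. For $s>1$, let $\mathcal F$ be the class of functions $f$ whose derivatives of order less than $s$ are bounded by $\Lambda$, whose derivatives of order $\lceil s\rceil-1$ are $(s+1-\lceil s\rceil)$-Hölder with constant $\Lambda$, and which satisfy $|\nabla f|\ge\Lambda^{-1}$ on $\Gamma$. We consider two interface conditions.

**(I)** *The invariant density jumps.* We have $m=m_+$ on $\{f>0\}$ and $m=m_-$ elsewhere. The functions $m_\pm$ are $\gamma$-Hölder with constant $\Lambda$ for some $\gamma>0$, and $|m_+-m_-|\ge\Lambda^{-1}$ on $\Gamma$. Nothing further is assumed about $A$.

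**(F)** *Fick's law.* We have $m\equiv1$ and $A=\sigma^2\mathrm{Id}$, where $\sigma=\beta$ on $\{f>0\}$ and $\sigma=\alpha$ elsewhere, for positive numbers $\alpha\ne\beta$.

With the same $\sigma$, the choice $A=\mathrm{Id}$, $m=\sigma^{-2}$ falls under (I) and gives $d$-dimensional oscillating Brownian motion,
$$dX_t=\sigma(X_t)\,dW_t.\tag{1.2}$$

For (1.2) with $d=1$, the interface is a point. Brutsche and Rohde (2025) proved that its maximum likelihood estimator is $n$-consistent with a Poisson-type limit, and traced this to the jump of the explicit transition density. Brutsche, Hahn and Rohde (2026) treat unknown $\alpha,\beta$ and long time horizons. Inference at a known scalar threshold is studied by Lejay, Mordecki and Torres (2014) and Lejay and Pigato (2018).

In several dimensions, the closest work we know is that of Van Werde and Sanders (2024), who recover semipermeable barriers from a planar reflected Brownian motion. Reiß, Strauch and Trottner (2023) and Tiepner and Trottner (2024) locate jumps of the diffusivity from spatial measurements of a stochastic heat equation. Hoffmann and Ray (2022) estimate a smooth diffusivity from a long trajectory at the rate $n^{-s/(2s+d)}$. For $n$ independent observations, the classical rate of boundary estimation is $n^{-s/(s+d-1)}$; see Korostelev and Tsybakov (1993).

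A path of fixed duration visits only a small part of $\Gamma$, and the loss has to reflect this. Write $\mathsf d_\Gamma(x)=\operatorname{dist}(x,\Gamma)$ and call $k\in\{1,\dots,n\}$ a *contact* if $\mathsf d_\Gamma(\xi_k)\le n^{-1/2}$. The number of contacts divided by $\sqrt n$ is a discrete local time on $\Gamma$. For an estimator $\hat{\mathsf d}$ of the function $\mathsf d_\Gamma$, put
$$R_n(\hat{\mathsf d};u,r)=\frac1{\sqrt n}\,\mathbb E\,\#\Big\{\text{contacts }k:\ \sup_{|x-\xi_k|\le r}|\hat{\mathsf d}(x)-\mathsf d_\Gamma(x)|>u\Big\}.$$
This is the expected local time spent at places where the interface is misplaced by more than $u$.

**Theorem 1.1.** *Let $\ell_n=\log n$ if $d=2$ and $\ell_n=1$ if $d\ge3$, and set*
$$v_n=(n\ell_n)^{-\frac s{s+1}}\ \text{ in case (I)},\qquad v_n=(n^{3/2}\ell_n)^{-\frac s{2s+1}}\ \text{ in case (F)}.$$

*(i) There are estimators $\hat{\mathsf d}_n$ with*
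$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup R_n\big(\hat{\mathsf d}_n;Kv_n,v_n^{1/s}\big)=0.$$
*The supremum runs over $x_0$, $f\in\mathcal F$ and, in case (I), all admissible $m$ and $A$. In case (I), $\hat{\mathsf d}_n$ depends only on $d,s,\Lambda$ and the unordered set $\{\xi_1,\dots,\xi_n\}$. In case (F), it uses $\alpha$ and $\beta$.*

*(ii) Let $\Lambda\ge\Lambda_0(d,s)$, fix $x_0$ and $\alpha\neq\beta$, and in case (I) let $X$ solve (1.2). Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathsf d}}\ \sup_{f\in\mathcal F}R_n(\hat{\mathsf d};cv_n,0)>0,$$
*where the infimum runs over all estimators.*

**Statistical consequence.** There is no curse of dimensionality, and $v_n=o(n^{-1/2})$ in both cases. The processes (1.2) and (F) have the same diffusion matrix, yet the interface of the first can be located polynomially more accurately for every $s>1$. As $s\to\infty$, the two exponents tend to $1$ and $3/4$. The faster rate extends to anisotropic Itô equations with unknown coefficients.

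**Corollary 1.2.** *Let $s\ge2$, $f\in\mathcal F$ and $dX_t=b_t\,dt+a(X_t)^{1/2}dW_t$, with $b$ bounded and progressively measurable. Suppose that $a$ agrees on the two sides of $\Gamma$ with bounded, Lipschitz, uniformly positive definite matrix fields $a_\pm$. Suppose also that $|\nu\cdot(a_+-a_-)\nu|$ is bounded away from zero on $\Gamma$, where $\nu$ is the unit normal. Then the estimator for case (I), with $\Lambda$ large enough, satisfies Theorem 1.1(i), uniformly under these bounds.*

These results concern typical contacts and a known smoothness $s$. We do not derive a limit distribution.

**The estimator.** Write $v=v_n$ and $h=v^{1/s}$. Fix unit vectors $e_1,\dots,e_{2d-1}$, any $d$ of which are linearly independent. For $z\in h\mathbb Z^d$ and one of these vectors $e$, use orthonormal coordinates $(x',x_d)$ with origin $z$ and last axis $e$. Let $I_0=[-2dh,2dh]^{d-1}$, let $\|\cdot\|$ be the supremum norm on $I_0$, and put
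$$\Theta=\Big\{\theta(x')=v\sum_{|j|<s}c_j(x'/h)^j:\ c_j\in\mathbb Z,\ v|c_j|\le K_0h\Big\}.$$
In case (I), let $\delta=v^{1/2}n^{-1/4}$ and $\psi(t)=\operatorname{sgn}(t)(1-|t|)_+$. Let $\hat\theta_{z,e}$ maximize $|S(\theta)|$ over $\Theta$, where
$$S(\theta)=\sum_{k=1}^n\varphi_\theta(\xi_k),\qquad\varphi_\theta(x)=\mathbf 1_{I_0}(x')\,\psi\Big(\frac{x_d-\theta(x')}\delta\Big).\tag{1.3}$$
This combines a difference of one-sided kernels, as in Müller (1992), with piecewise polynomial boundaries, as in Korostelev and Tsybakov (1993). In case (F), $\hat\theta_{z,e}$ comes from the contrast (4.6). For $x\in z+[-h/2,h/2)^d$, let $\hat{\mathsf d}_n(x)$ be the median, over the $2d-1$ directions, of the distance from $x$ to the graph of $\hat\theta_{z,e}$ over $I_0$.

Suppose $\mathsf d_\Gamma(z)\le2dh$, so that $|\nabla f(z)|\ge1/(2\Lambda)$ for large $n$. At most $d-1$ of the directions are orthogonal to a given nonzero vector. By compactness, at least $d$ of them satisfy $|\nabla f(z)\cdot e|\ge c_0$ for a fixed $c_0>0$. We call these *transversal*. For transversal $e$, the implicit function theorem shows that in a ball $B(z,r_0)$ of fixed radius, $\Gamma$ is the graph of a function $\rho$ with bounded $C^s$-norm and $|\rho(0)|\le Ch$. We take $K_0=K_0(d,s,\Lambda)$ so large that rounding the Taylor polynomial of $\rho$ gives $\theta_0\in\Theta$ with
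$$\|\theta_0-\rho\|+h\|\nabla\theta_0-\nabla\rho\|\le Cv.\tag{1.4}$$

**Overview of the proof.** Two quantities govern the argument:
$$N=nh\ell_n,\qquad\pi_n=h^{d-2}/\ell_n,\qquad\text{so that }N\pi_n=nh^{d-1}.$$
Heuristically, a piece of $\Gamma$ of diameter $h$ is visited with probability $\pi_n$. If visited, it receives about $N/\sqrt n$ contacts. The logarithm in the plane comes from recurrence, as in Kallianpur and Robbins (1953). A displacement $u$ of the piece carries information $\sqrt nu$ per contact in case (I), and $nu^2$ in case (F). The rates solve
$$Nv=1\ \text{ in case (I)},\qquad\sqrt nNv^2=1\ \text{ in case (F)}.\tag{1.5}$$
Since a given piece is rarely visited, all error probabilities have to be small relative to $\pi_n$. The first proposition achieves this. For $\varepsilon\in(0,1)$, let
$$L_z=n^{-1/2}\,\#\{\text{contacts }k\le(1-\varepsilon)n:\ |\xi_k-z|\le dh\}.$$

**Proposition 1.3.** *For each $\varepsilon$,*
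$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup h^{1-d}\,\mathbb E\big[L_z\mathbf 1\{\|\hat\theta_{z,e}-\rho\|>Kv\}\big]=0.$$
*The supremum runs over the models of Theorem 1.1(i), all $z$ with $\mathsf d_\Gamma(z)\le2dh$ and $|z-x_0|\ge\varepsilon$, and all transversal $e$.*

For the lower bound, translate so that $x_0=(0,\dots,0,1)$. Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^{d-1}$ and equal to one on $[-\frac14,\frac14]^{d-1}$. For $\mathcal Z=h\mathbb Z^{d-1}\cap[-1,1]^{d-1}$, $\omega\in[0,1]^{\mathcal Z}$ and $\kappa\in(0,1]$, put
$$f_\omega(x)=\tanh\Big(x_d-\kappa v\sum_{z\in\mathcal Z}\omega_z\,\chi\big((x'-z)/h\big)\Big).$$
These functions belong to $\mathcal F$ if $\Lambda\ge\Lambda_0(d,s)$. Let $\mathbb P_\omega$ be the corresponding law of the observations.

**Proposition 1.4.** *In the setting of Theorem 1.1(ii), if $\omega,\tilde\omega\in\{0,1\}^{\mathcal Z}$ differ in one coordinate, then for large $n$*
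$$\int\big(\sqrt{d\mathbb P_\omega}-\sqrt{d\mathbb P_{\tilde\omega}}\big)^2\le C\kappa\pi_n .$$

Section 2 deduces the theorem from these propositions. Section 3 describes how the path samples the interface. Sections 4 and 5 prove the propositions, and the appendices contain estimates for Fickian kernels and the proof of the corollary.

Throughout, $n$ is large. The constants $c,C>0$ depend only on $d,s,\gamma,\Lambda,\alpha,\beta$, and in Sections 3 and 4 also on $\varepsilon$. Because $s>1$, we have $\sqrt nv\le n^{-c}$ and $\sqrt nh\ge n^c$.

## 2. Proof of Theorem 1.1

*Part (i).* The set $\{\mathsf d_\Gamma\le n^{-1/2}\}$ meets a ball of radius $u$ in volume at most $Cn^{-1/2}u^{d-1}(1+u)$. By the Gaussian bound (3.1) below, $k$ is therefore a contact with probability at most $Ck^{-1/2}$. This bound gains a factor $e^{-c/\varepsilon^2}$ if we also require $|\xi_k-x_0|>1/\varepsilon$. It gains a factor $1\wedge(\varepsilon\sqrt{n/k})^{d-1}$ if we require $|\xi_k-x_0|\le2\varepsilon$. Contacts of these two kinds, together with those with $k>(1-\varepsilon)n$, thus contribute at most $C\sqrt\varepsilon$ to $R_n$.

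Let $k$ be one of the remaining contacts, let $|x-\xi_k|\le h$, and let $z$ be the centre of the cell containing $x$. Then $|\xi_k-z|\le dh$, $\mathsf d_\Gamma(z)\le2dh$ and $\varepsilon\le|z-x_0|\le2/\varepsilon$. At most $C_\varepsilon h^{1-d}$ lattice points have the last two properties.

A point of $\Gamma$ nearest to $x$ lies within $2dh$ of $z$. For transversal $e$, the number $\mathsf d_\Gamma(x)$ is hence the distance from $x$ to the graph of $\rho$ over $I_0$. It differs from the distance to the graph of $\hat\theta_{z,e}$ by at most $\|\hat\theta_{z,e}-\rho\|$. Transversal directions form a majority, so an error larger than $Kv$ in the median forces $\|\hat\theta_{z,e}-\rho\|>Kv$ for one of them. Summing over the above $z$ and their transversal directions gives
$$R_n(\hat{\mathsf d}_n;Kv,h)\le C\sqrt\varepsilon+\sum_{z,e}\mathbb E\big[L_z\mathbf 1\{\|\hat\theta_{z,e}-\rho\|>Kv\}\big].$$
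Apply Proposition 1.3 and then let $\varepsilon\to0$.

*Part (ii).* We use a weighted form of Assouad's argument. For $z\in\mathcal Z$, let $Y_z$ count the observations in the box
$$\{x:\ |x'-z|_\infty\le h/8,\ -\tfrac12n^{-1/2}\le x_d\le0\}.$$
On this box, $\mathsf d_\Gamma(x)=|x_d|+\kappa v\omega_z\le n^{-1/2}$. Let $\omega,\tilde\omega\in\{0,1\}^{\mathcal Z}$ differ only at $z$. Every observation in the box is a contact under both parameters, and any estimator errs there by more than $\kappa v/3$ under one of them. The contributions of the box to the two risks therefore add up to at least $n^{-1/2}\int Y_z\min(d\mathbb P_\omega,d\mathbb P_{\tilde\omega})$.

The lower bound in (3.1), used for $k\ge n/2$, gives $\mathbb E_\omega Y_z\ge c\sqrt nh^{d-1}=c\pi_nN/\sqrt n$. By (3.3) and Lemma 3.1(c), the second moment of $Y_z$ is at most $C\pi_nN^2/n$ under both laws. Cauchy–Schwarz and Proposition 1.4 yield
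$$\int Y_z\,|d\mathbb P_\omega-d\mathbb P_{\tilde\omega}|\le C\big(\pi_nN^2/n\big)^{1/2}(\kappa\pi_n)^{1/2}=C\sqrt\kappa\,\pi_nN/\sqrt n .$$
For small $\kappa$, the two contributions thus add up to at least $ch^{d-1}$. Average over $\omega$ and sum over the disjoint boxes, of which there are at least $h^{1-d}$. The average of $R_n(\hat{\mathsf d};\kappa v/3,0)$ is then at least $c$. ∎

## 3. The path near the interface and its fundamental properties

The process (1.1) has transition density $q_t(x,y)m(y)$ with $q$ continuous. For some $\gamma_0>0$ and all $t>0$,
$$ct^{-d/2}e^{-C|x-y|^2/t}\le q_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\tag{3.1}$$
$$|q_t(x,y)-q_t(x,\tilde y)|\le C\Big(\frac{|y-\tilde y|}{\sqrt t}\Big)^{\gamma_0}t^{-d/2}e^{-c|x-y|^2/t}\quad\text{if }|y-\tilde y|\le\sqrt t.\tag{3.2}$$
These are the estimates of Nash, Moser and Aronson; see Aronson (1968) and, for weighted non-symmetric forms, Lierl and Saloff-Coste (2020, Sections 4 and 5). Their constants depend only on $d$ and $\Lambda$.

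For $n^{-1/2}\le r\le1$, an *$r$-patch* $\Sigma$ is the graph of a $C$-Lipschitz function over a cube of side $r$. With $\mathcal H$ denoting surface measure, put
$$g(x)=n^{d/2}e^{-\sqrt n|x|},\qquad U_\Sigma(x)=\int_\Sigma g(x-y)\,\mathcal H(dy),\qquad V(\Sigma)=\sum_{k=0}^nU_\Sigma(\xi_k).$$
Integrating over the part of $\Sigma$ within $3n^{-1/2}$ of $x$ shows that
$$\mathbf 1\{\operatorname{dist}(x,\Sigma)\le2n^{-1/2}\}\le Cn^{-1/2}U_\Sigma(x).\tag{3.3}$$
For any sum $Y=\sum_{k\le T}U(\xi_k)$ with $U\ge0$, ordering the indices and using the Markov property gives Kac's inequality
$$\mathbb EY^p\le p!\,\big(\sup_x\mathbb E_xY\big)^{p-1}\,\mathbb EY,\qquad p\in\mathbb N.\tag{3.4}$$

**Lemma 3.1.** *Let $\Sigma$ be an $r$-patch and $1\le T\le2n$.*

*(a) $\sup_x\mathbb E_x\sum_{k\le T}U_\Sigma(\xi_k)\le Cnr\big(1+\mathbf 1_{\{d=2\}}\log_+(T/(nr^2))\big)$.*

*(b) If $\operatorname{dist}(x_0,\Sigma)\ge\varepsilon/2$, then $\mathbb E\sum_{k\le2n}U_\Sigma(\xi_k)\le Cnr^{d-1}$.*

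*(c) If moreover $h\le r\le4dh$, then $\mathbb EV(\Sigma)^p\le C_pN^p\pi_n$ for all $p\in\mathbb N$.*

*Proof.* Let $t=(k+1)/n$. By (3.1), the density of $\xi_k$ under $\mathbb P_x$, $k\ge1$, is at most $Ct^{-d/2}e^{-|x-\cdot|/(2\sqrt t)}$. Since $\sqrt t\ge n^{-1/2}$, convolution with $g$ gives
$$\mathbb E_xg(\xi_k-y)\le Ct^{-d/2}e^{-|x-y|/(2\sqrt t)},$$
and this also holds for $k=0$. The right-hand side is bounded when $|x-y|\ge\varepsilon/2$, which proves (b).

A ball of radius $u$ meets $\Sigma$ in measure at most $C(u\wedge r)^{d-1}$. Summing over annuli yields $\mathbb E_xU_\Sigma(\xi_k)\le Ct^{-d/2}(\sqrt t\wedge r)^{d-1}$. This decreases in $t$, and comparison with the integral proves (a). Part (c) follows from (a), (b) and (3.4). ∎

Now fix $z$ and $e$ as in Proposition 1.3. The observations near $\Gamma$ form an irregular set, and we have to show that it is rich enough to determine a polynomial. For a cube $I\subset I_0$, let
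$$\mathcal A(I)=\{x:\ x'\in I,\ 1\le\sqrt n(x_d-\rho(x'))\le2\}.$$
For $a\in(0,1)$, let $\mathcal E(a)$ be the event that for every polynomial $P$ of degree less than $s$ there is a dyadic subcube $I$ of $I_0$, of side at least $ah$, with
$$\inf_I|P|\ge a\|P\|\qquad\text{and}\qquad\#\{k<n:\xi_k\in\mathcal A(I)\}\ge aN/\sqrt n.\tag{3.5}$$

**Lemma 3.2.** *For every $\varepsilon'>0$ there is $a>0$ such that, for large $n$, $\mathbb P(\mathcal E(a)^c\mid\xi_0,\dots,\xi_k)\le\varepsilon'$ on the event that $k$ is counted in $L_z$.*

*Proof.* Restart the process at $x=\xi_k$, and note that $|x_d-\rho(x')|\le Cn^{-1/2}$. We use only the next $O(nh)$ steps. For a cube $I$ of side $r$, let $Y=\#\{0\le i<T:\xi_i\in\mathcal A(I)\}$. Lemma 3.1(a) and (3.3) give
$$\sup_u\mathbb E_uY\le C\sqrt nr\big(1+\mathbf 1_{\{d=2\}}\log_+(T/(nr^2))\big).\tag{3.6}$$
If $\mathcal A(I)\subset B(u,R)$, then (3.1) gives
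$$\mathbb E_uY\ge cr^{d-1}n^{-1/2}\sum_{0<i<T}(i/n)^{-d/2}e^{-CR^2n/i}.\tag{3.7}$$
By (3.4) and the Paley–Zygmund inequality,
$$\mathbb P_u\big(Y\ge\tfrac12\mathbb E_uY\big)\ge\mathbb E_uY\big/\big(8\sup\nolimits_w\mathbb E_wY\big).\tag{3.8}$$
By equivalence of norms, there is a power of two $l$ with the following property. If a cube $Q$ is divided into $l^{d-1}$ congruent subcubes, every $P$ of degree less than $s$ satisfies $|P|\ge\frac12\sup_Q|P|$ on one of them.

*Case $d\ge3$.* Let $Q\ni x'$ be a dyadic subcube of $I_0$ of side $r\ge Cn^{-1/2}$. A *trial* on $Q$ consists of $l^{d-1}$ consecutive blocks of $\lceil nr^2\rceil$ steps, one for each subcube $I$.

Suppose that a block starts in $B(x,Rr)$. By (3.6)–(3.8), for some $c_R>0$ it puts at least $c_R\sqrt nr$ points into its set $\mathcal A(I)$ with probability at least $2c_R$. For $R'$ large, it ends in $B(x,R'r)$ with probability at least $1-c_R$. Both happen with probability at least $c_R$. Iterating $l^{d-1}$ times gives $c_1>0$, independent of $r$, such that a trial started in $B(x,r)$ puts $c_1\sqrt nr$ points into every $\mathcal A(I)$ with probability at least $c_1$.

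Run $J$ successive trials on cubes $Q_j\ni x'$ of sides $r_j=4dh\,b^{j-J}$, $j=1,\dots,J$, where $b\ge2$ is a power of two. By Chebyshev's inequality, trial $j$ starts outside $B(x,r_j)$ with probability at most $Cb^{-2}$. All trials therefore fail with probability at most $(1-c_1)^J+CJb^{-2}$. This is below $\varepsilon'$ for suitable $J$ and $b$. Since $\sup_{Q_j}|P|\ge cb^{-Js}\|P\|$, one success implies $\mathcal E(a)$ with $a=cb^{-Js}$.

*Case $d=2$.* Fix one of the $l$ subintervals $I$ of $I_0$, and put $r_j=h^{1-3^{j-J}/2}$ for $j=0,\dots,J$. Run $J$ successive blocks, block $j$ having $\lceil nr_j^2\rceil$ steps. It starts within $\tilde r_j=(r_{j-1}r_j)^{1/2}$ of $x$, except with probability $Cr_{j-1}/r_j\to0$. From such a starting point, the terms with $i\ge n\tilde r_j^2$ in (3.7) give
$$\mathbb E_uY\ge c\sqrt nh\log(r_j/r_{j-1})=\tfrac23c\sqrt nh\log(r_j/h).$$
This matches (3.6) up to a constant. By (3.8), with probability at least $c_1$, independent of $j$ and $J$, the block puts $c3^{-J}\sqrt nh\log n$ points into $\mathcal A(I)$. A union bound over $I$ shows that $\mathcal E(c3^{-J})$ fails with probability at most $l(1-c_1)^J+o(1)$. ∎

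## 4. Proof of Proposition 1.3

Write $V$ and $V_\theta$ for $V(\Sigma)$ when $\Sigma$ is the graph of $\rho$, respectively of $\theta$, over $I_0$. By (3.3), $L_z\le CV/n$. Lemmas 3.1 and 3.2 give, for $a$ small enough,
$$\mathbb E[L_z\mathbf 1_{\mathcal E(a)^c}]\le C\varepsilon'h^{d-1},\qquad\mathbb E[L_z\mathbf 1\{V>N/a\}]\le\frac{Ca\,\mathbb EV^2}{nN}\le Cah^{d-1}.$$
On $\Omega(a)=\mathcal E(a)\cap\{V\le N/a\}$ we have $L_z\le Ch^{d-1}/(a\pi_n)$. In view of (1.4), it suffices to prove that for each fixed $a$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup\pi_n^{-1}\,\mathbb P\big(\Omega(a),\ \|\hat\theta-\theta_0\|>Kv\big)=0.\tag{4.1}$$
If $d_s$ is the dimension of the space of polynomials of degree less than $s$, then
$$\#\{\theta\in\Theta:\|\theta-\theta_0\|\le jv\}\le Cj^{d_s}\quad(j\ge1),\qquad\#\Theta\le n^C.\tag{4.2}$$

### 4.1. The invariant density jumps

Here $\delta\sqrt n=v/\delta=1/(\delta N)\le n^{-c}$. Put $\eta=(\delta\sqrt n)^{\gamma\wedge\gamma_0}$ and
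$$\lambda(y)=\sum_{k<n}q_{1/n}(\xi_k,y),\qquad G(y)=\sum_{k\le n}g(\xi_k-y).$$
As Brutsche and Rohde (2025) do for the likelihood, we split the contrast into a drift and a martingale:
$$S(\theta)=B(\theta)+M(\theta),\qquad B(\theta)=\int\varphi_\theta\lambda m\,dy.$$
By (3.1) and (3.2), $\lambda\le CG$, and for $|y-\tilde y|\le4\delta$,
$$G(\tilde y)\le CG(y),\qquad|\lambda(y)-\lambda(\tilde y)|\le C\eta\,G(y).\tag{4.3}$$
Let $\mu(y')$ be the jump of $u\mapsto(\lambda m)(y',u)$ at $u=\rho(y')$.

**Lemma 4.1.** *We have $B(\theta)=\bar B(\theta)+\operatorname{Rem}(\theta)$, where*
$$\bar B(\theta)=\frac\delta2\int_{I_0}\Big(1-\frac{|\theta-\rho|}\delta\Big)_+^2\mu\,dy',\qquad|\operatorname{Rem}(\theta)|\le C\eta\delta V_\theta .$$
*If $\|\theta-\theta_0\|\le\delta$, then $|\operatorname{Rem}(\theta)-\operatorname{Rem}(\theta_0)|\le C\eta\|\theta-\theta_0\|V$.*

*Proof.* Fix $y'$ and write $(\lambda m)(y',u)=\mu(y')\mathbf 1\{u>\rho(y')\}+w(u)$. Integrating the first term against $\varphi_\theta$ gives $\bar B$.

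The function $w$ has no jump. By (4.3) and the Hölder continuity of $m_\pm$, its essential oscillation on $[t-\delta,t+\delta]$ is at most $C\eta G(y',t)$. Let $F(t)=\int w(u)\psi((u-t)/\delta)\,du$. Since $\int\psi=0$, we have $|F(t)|\le C\eta\delta G(y',t)$. Moreover, $F$ is Lipschitz, and almost everywhere
$$|F'(t)|=\Big|\delta^{-1}\int_{t-\delta}^{t+\delta}(w(u)-w(t))\,du\Big|\le C\eta G(y',t).$$
Integrate these bounds over $y'$, using (4.3) for the second one. ∎

The jump of $m$ has constant sign on $I_0$. Replacing $S$ by $-S$ if necessary, we may assume $\mu>0$. By (3.1), each observation in $\mathcal A(I)$ contributes at least $c\sqrt n$ to $\int_I\mu$. On $\Omega(a)$, the cubes in (3.5) therefore satisfy $\int_I\mu\ge caN$, while $\int_{I_0}\mu\le CN/a$.

The function $t\mapsto\frac\delta2[1-(1-|t|/\delta)_+^2]$ is $1$-Lipschitz and at least $(|t|\wedge\delta)/2$. Use (3.5) with $P=\theta-\theta_0$, together with (1.4) and $Nv=1$. On $\Omega(a)$ this gives
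$$\bar B(\theta_0)\ge caN\delta-C/a,\qquad\bar B(\theta_0)-\bar B(\theta)\ge ca^2N\big(\|\theta-\theta_0\|\wedge\delta\big)-C/a.\tag{4.4}$$

The martingales have bounded increments. By (4.3), the predictable variation of $M(\theta)$ is at most $C\delta V_\theta$. If $u=\|\theta-\theta_0\|\le\delta$, then $\int|\varphi_\theta-\varphi_{\theta_0}|\,dx_d\le4u$, so the predictable variation of $M(\theta)-M(\theta_0)$ is at most $CuV$. For martingales with bounded increments, the Burkholder–Rosenthal inequality (Burkholder, 1973) gives $\mathbb EM^{2p}\le C_p(\mathbb E\langle M\rangle^p+\mathbb E\langle M\rangle)$. With Lemma 3.1(c), we obtain
$$\mathbb EM(\theta)^{2p}\le C_p(\delta N)^p\pi_n,\qquad\mathbb E\big(M(\theta)-M(\theta_0)\big)^{2p}\le C_p(uN)^p\pi_n\quad(v\le u\le\delta).\tag{4.5}$$

*The estimator lies in a $\delta$-neighbourhood of $\theta_0$.* Use (4.2), (4.5) and Lemma 3.1(c) with $p$ large. Outside an event of probability $o(\pi_n)$, all $\theta\in\Theta$ satisfy $|M(\theta)|\le(\delta N)^{3/4}$ and $V_\theta\le N\eta^{-1/2}$. Then $S=\bar B+o(\delta N)$ uniformly on $\Theta$. Since $\bar B\ge0$, the first bound in (4.4) shows that the maximizer of $|S|$ satisfies $S(\hat\theta)\ge S(\theta_0)$ on $\Omega(a)$. The second bound then gives $\|\hat\theta-\theta_0\|<\delta$.

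*The estimator lies in a $Kv$-neighbourhood of $\theta_0$.* Let $Kv<u=\|\theta-\theta_0\|<\delta$, with $K$ large in terms of $a$. On $\Omega(a)$, the inequality $S(\theta)\ge S(\theta_0)$ implies
$$M(\theta)-M(\theta_0)\ge ca^2Nu-C/a-C\eta uN/a\ge\tfrac12ca^2Nu.$$
By (4.5), this has probability at most $C_{a,p}(u/v)^{-p}\pi_n$. Take $p=d_s+1$ and sum over dyadic shells using (4.2). The total is at most $C_a\pi_n/K$, which proves (4.1).

### 4.2. Fick's law

The transition density is now continuous, and we use the increments. For a unit vector $\nu$ and $y\in\mathbb R$, consider the flat medium (F) with $\sigma=\beta$ on $\{\zeta:\nu\cdot\zeta+y>0\}$ and $\sigma=\alpha$ elsewhere. Let $p_{\nu,y}$ be its density at time one, started from the origin.

Let $\mathcal C=I_0\times[-K_1h,K_1h]$, where $K_1$ is such that $\|\theta\|\le(K_1-1)h$ on $\Theta$. A parameter $\vartheta=(\iota,\theta)\in\{\pm1\}\times\Theta$ consists of an orientation and a surface. For $x\in\mathcal C$, put
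$$\nu=\frac{(-\nabla\theta(x'),1)}{\sqrt{1+|\nabla\theta(x')|^2}},\qquad y=\sqrt n\,(x_d-\theta(x'))\,\nu_d,\qquad p_\vartheta^x=p_{\iota\nu,\iota y}.$$
Let $\hat\theta$ be the second component of a maximizer of
$$S(\vartheta)=\sum_{k<n}\mathbf 1_{\mathcal C}(\xi_k)\Big[2p_\vartheta^{\xi_k}\big(\sqrt n(\xi_{k+1}-\xi_k)\big)-\|p_\vartheta^{\xi_k}\|_2^2\Big].\tag{4.6}$$
This is the least squares contrast for transition densities of Lacour (2007).

Let $\vartheta_0$ consist of the true orientation and $\theta_0$. Let $p_*^x$ be the true density of $\sqrt n(\xi_{k+1}-\xi_k)$ given $\xi_k=x$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** $\int_{\mathcal C}\|p_*^x-p_{\vartheta_0}^x\|_2^2\,dx\le C\sqrt n\,v^2h^{d-1}$.

**Lemma 4.3.** *Let $y$ range over a compact subset of $\mathbb R\setminus\{0\}$. There is $c_1>0$ such that*
$$\|p_{\nu,y}-p_{\tilde\nu,\tilde y}\|_2\ge c|y-\tilde y|-C|\nu-\tilde\nu|\qquad\text{if }|y-\tilde y|\le c_1.$$
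*For each $c_2>0$, the left-hand side is bounded away from zero on $\{|y-\tilde y|+|\nu-\tilde\nu|\ge c_2\}$.*

Put
$$Q_\vartheta=\sum_{k<n}\mathbf 1_{\mathcal C}(\xi_k)\|p_\vartheta^{\xi_k}-p_{\vartheta_0}^{\xi_k}\|_2^2,$$
and define $Q_*$ in the same way with $p_*$ in place of $p_\vartheta$. The bracket in (4.6) has conditional mean $\|p_*\|_2^2-\|p_\vartheta-p_*\|_2^2$. Hence
$$S(\vartheta)-S(\vartheta_0)\le M_\vartheta-\tfrac12Q_\vartheta+2Q_*.\tag{4.7}$$
Here $M_\vartheta$ is a martingale with bounded increments and predictable variation at most $CQ_\vartheta$, because all the densities are uniformly bounded.

*Bias.* Since $|z-x_0|\ge\varepsilon$, the densities of the $\xi_k$ are bounded on $\mathcal C$. Lemma 4.2 and (1.5) give $\mathbb EQ_*\le C\pi_n$, so $\mathbb P(Q_*>K)\le C\pi_n/K$.

*Separation.* Let $u=\|\theta-\theta_0\|$. On $\mathcal E(a)$, choose $I$ as in (3.5) for $P=\theta-\theta_0$, and let $x\in\mathcal A(I)$. The pair $(\nu_0,y_0)$ belonging to $\theta_0$ has $y_0\in[c,3]$. The pair $(\nu,y)$ belonging to $\theta$ satisfies
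$$|\nu-\nu_0|\le Cu/h,\qquad|y-y_0|\ge ca\sqrt nu-Cu/h,\qquad|\nu+\nu_0|\ge c.$$
As $\sqrt nh\to\infty$, Lemma 4.3 gives $\|p_\vartheta^x-p_{\vartheta_0}^x\|_2\ge ca(1\wedge\sqrt nu)$ for either orientation. By (3.5) and (1.5),
$$Q_\vartheta\ge t_\vartheta:=ca^3\min\{(u/v)^2,\ N/\sqrt n\}\quad\text{on }\mathcal E(a).\tag{4.8}$$

*Fluctuations.* Let $\tau$ be the first index with $\xi_\tau\in\mathcal C$. For $x\in\mathcal C$, (3.1) gives
$$\mathbb E_xV\ge cnh^{d-1}\int_{h^2}^1t^{-d/2}dt\ge cN.$$
The strong Markov property and Lemma 3.1(b) therefore yield $\mathbb P(\tau<n)\le C\pi_n$. For a small constant $c'>0$, the process $\exp(c'(M_\vartheta-Q_\vartheta/8))$, formed with partial sums, is a supermartingale that equals one up to time $\tau$. Consequently
$$\mathbb P(M_\vartheta\ge Q_\vartheta/4,\ Q_\vartheta\ge t_\vartheta)\le C\pi_ne^{-ct_\vartheta}.$$

Suppose that $\mathcal E(a)$ holds, $Q_*\le K$ and $u>Kv$. For $K$ large, (4.8) gives $Q_\vartheta\ge8K$. By (4.7), $S(\vartheta)\ge S(\vartheta_0)$ then forces $M_\vartheta\ge Q_\vartheta/4$. Summing with (4.2), the probability in (4.1) is at most
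$$C\pi_n\Big(K^{-1}+\sum_{j\ge K-1}j^{d_s}e^{-ca^3j^2}+n^Ce^{-ca^3N/\sqrt n}\Big).$$
Since $N/\sqrt n\ge n^c$, this proves (4.1) and Proposition 1.3. ∎

## 5. Proof of Proposition 1.4

Multiply space by $\sqrt n$ and time by $n$. The two media then differ on a set $D\subset Q\times[0,\varrho]$, where $Q$ is a cube of side $\sqrt nh$ and $\varrho=\kappa\sqrt nv\le1$. Put $\mathsf r(x)=\operatorname{dist}(x,Q\times\{0\})$.

By (3.1), the rescaled observations have densities at most $Cn^{-d/2}$ on $\{\mathsf r\le\sqrt n/2\}$. The one-step bounds below are exponentially small in $n$ outside this set, so its complement contributes a negligible amount.

### 5.1. Oscillating Brownian motion

Let $q,\tilde q$ be the two kernels. The Laplace transform of $q$ in time is the kernel of $G_\lambda=(\lambda m-\Delta/2)^{-1}$, and $G_\lambda-\tilde G_\lambda=\lambda G_\lambda(\tilde m-m)\tilde G_\lambda$. Inverting the transform and using continuity gives, for $x\ne y$,
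$$\int_0^t(q_u-\tilde q_u)(x,y)\,du=\int_0^t\!\!\int_Dq_u(x,w)(\tilde m-m)(w)\,\tilde q_{t-u}(w,y)\,dw\,du.$$
Split the right-hand integral at $t/2$, and substitute $u\mapsto t-u$ in the second half. Differentiation at $t=1$ then falls only on kernels with time argument at least $1/2$. For symmetric kernels, $t|\partial_tq_t|$ obeys the upper bound in (3.1) (Davies, 1997). With $\phi_u$ the centred Gaussian density of covariance $Cu\,\mathrm{Id}$, we obtain
$$|q_1-\tilde q_1|(x,y)\le C\int_0^1\!\!\int_D\phi_u(x-w)\,\phi_{1-u}(w-y)\,dw\,du.$$
Now $\int_D\phi_u(x-w)\,dw\le C\varrho u^{-1/2}e^{-c\mathsf r(x)^2}$ for $u\le1$, and $m=\tilde m$ outside $D$. Hence the two transition laws from $x$ are at $L^1$-distance at most $C\varrho e^{-c\mathsf r(x)^2}$. Exchanging one transition at a time gives
$$\int|d\mathbb P_\omega-d\mathbb P_{\tilde\omega}|\le Cn\cdot n^{-d/2}\varrho(\sqrt nh)^{d-1}=C\kappa vN\pi_n=C\kappa\pi_n.$$
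The left-hand side dominates the squared Hellinger distance.

### 5.2. Fick's law

Here we need a bound that is quadratic in $\varrho$. Dividing a Gaussian upper bound by a Gaussian lower bound does not give one, because their exponents differ. We therefore bound the variation of $q$ by $\sqrt q$ itself.

Let $q^b$ be the kernel when the relevant coordinate of $\omega$ equals $b\in[0,1]$. Let $\Sigma_b$ be the part of its interface above $Q$. With $\mathcal K$ and $\mathfrak l$ as in Appendix A, put $\Psi_b(x,y)=\int_{\Sigma_b}\mathcal K(x,w,y)\,\mathcal H(dw)$. Since $\Sigma_b$ is a Lipschitz graph,
$$\Psi_b(x,y)\le C\big[\mathfrak l(\operatorname{dist}(x,\Sigma_b))+\mathfrak l(\operatorname{dist}(y,\Sigma_b))\big]e^{-c|x-y|^2-c\mathsf r(x)^2}.\tag{5.1}$$

Fix $x,y\notin Q\times\{0\}$. The region between $\Sigma_b$ and $\Sigma_{b'}$ is swept out by the intermediate surfaces at vertical speed at most $\varrho$. By (A.3) and (5.1), $b\mapsto q_1^b(x,y)$ is absolutely continuous. Also, $q_t^{b'}\to q_t^b$ uniformly as $b'\to b$, by (A.3) and scaling.

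Insert (A.2) into the identity in (A.3), divide by $b'-b$, and let $b'\to b$. Dominated convergence applies when $x,y\notin\Sigma_b$. For almost every $b$, writing $q=q^b$, we get
$$|\partial_bq_1(x,y)|\le C_\eta\varrho\int_0^1\!\!\int_{\Sigma_b}\frac{\Pi_u(w)}{\sqrt{u(1-u)}}\,\mathcal H(dw)\,du,\qquad\Pi_u(w)=q_{(1+\eta)u}(x,w)\,q_{(1+\eta)(1-u)}(w,y).\tag{5.2}$$

Let $u\le1/2$; the other half is symmetric. Use Harnack's inequality (A.1) to move $w$ to an arbitrary point of $B(w,\sqrt u)$ in both factors. Averaging over that ball and applying the Chapman–Kolmogorov equation gives the first of the following bounds. The second is (3.1).
$$\Pi_u(w)\le C_\eta u^{-d/2}q_{1+2\eta}(x,y),\qquad\Pi_u(w)\le Cu^{-d/2}e^{-c|x-w|^2/u-c|w-y|^2}.$$
Take their geometric mean with weights $3/4$ and $1/4$, and integrate in $u$. After decreasing the constant in the exponent of $\mathcal K$, (5.2) becomes
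$$|\partial_bq_1(x,y)|\le C_\eta\varrho\,q_{1+2\eta}(x,y)^{3/4}\,\Psi_b(x,y).\tag{5.3}$$

It remains to remove the time shift. By the spectral theorem, $t\mapsto q_t(x,y)$ is holomorphic for $\operatorname{Re}t>0$, and on $\operatorname{Re}t\ge1/4$,
$$|q_t(x,y)|\le\big(q_{1/4}(x,x)\,q_{1/4}(y,y)\big)^{1/2}\le C.$$
On the slit $[\frac12,1-\eta]$, (A.1) gives $q_t(x,y)\le C_\eta q_1(x,y)$. By Beurling's estimate, the harmonic measure of the slit in this half-plane, seen from $1+2\eta$, tends to one as $\eta\to0$. Fix $\eta$ so that it is at least $2/3$. The two-constants theorem then gives $q_{1+2\eta}(x,y)\le Cq_1(x,y)^{2/3}$.

Thus (5.3) yields $|\partial_b\sqrt{q_1^b}|\le C\varrho\Psi_b$. By Minkowski's inequality and (5.1),
$$\iint(1+|x-y|^2)\Big(\sqrt{q_1^1}-\sqrt{q_1^0}\Big)^2dx\,dy\le C\varrho^2(\sqrt nh)^{d-1}.$$
We have $t\log t-t+1\le C(\sqrt t-1)^2(1+|\log t|)$, and $|\log(q_1^1/q_1^0)|\le C(1+|x-y|^2)$ by (3.1). The last display therefore bounds the integral over $x$ of the one-step Kullback–Leibler divergence. The chain rule and (1.5) give
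$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\tilde\omega})\le Cn\cdot n^{-d/2}\varrho^2(\sqrt nh)^{d-1}=C\kappa^2\pi_n.$$
This dominates the squared Hellinger distance. ∎

## Appendix A. Estimates for Fickian kernels

We work after multiplying space by $\sqrt n$ and time by $n$. The interfaces, including flat ones, are then uniformly of class $C^{s\wedge2}$. The kernels are symmetric. Moser's Harnack inequality states that, for $\eta\in(0,1]$,
$$q_t(x,y)\le C_\eta\,q_{t'}(x,\tilde y)\qquad\text{if }(1+\eta)t\le t'\le4t,\ |y-\tilde y|\le\sqrt t.\tag{A.1}$$

For piecewise constant coefficients with such interfaces, a solution $u$ in a backward parabolic cylinder of radius $r\le1$ satisfies $|\nabla u|\le Cr^{-1}\sup|u|$ in the half-sized cylinder (Fan, Kim, Nagayasu and Nakamura, 2013, Corollary 4.1). Together with (A.1), this gives
$$|\nabla_wq_t(x,w)|\le C_\eta t^{-1/2}q_{(1+\eta)t}(x,w),\qquad t\le2.\tag{A.2}$$

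Let two media differ on a set $D$. Differentiating $u\mapsto\int q_u(x,w)\tilde q_{1-u}(w,y)\,dw$ gives Duhamel's formula. With (A.2) and (3.1), it yields
$$|q_1-\tilde q_1|(x,y)=\frac12\Big|\int_0^1\!\!\int_D(\tilde\sigma^2-\sigma^2)\,\nabla_wq_u(x,w)\cdot\nabla_w\tilde q_{1-u}(w,y)\,dw\,du\Big|\le C\int_D\mathcal K(x,w,y)\,dw,\tag{A.3}$$
where
$$\mathcal K(x,w,y)=\big(|x-w|^{1-d}+|w-y|^{1-d}\big)e^{-c|x-w|^2-c|w-y|^2}.$$
We write $\mathfrak l(u)=1+\log_+(1/|u|)$.

*Proof of Lemma 4.2.* Centre the rescaled coordinates at $x$, and write $p_{\vartheta_0}^x=p_{\nu,y}$. Let $D$ be the set on which the true medium differs from this flat one. We claim that, with $\varrho=C\sqrt nv$,
$$D\subset\{w:\ |\nu\cdot w+y|\le\varrho(1+|w|)^2\}.\tag{A.4}$$
Inside the image of $B(z,r_0)$, (1.4) bounds the vertical gap between the two interfaces by
$$C\sqrt n\big[v+(v/h)|w|/\sqrt n+(|w|/\sqrt n)^{s\wedge2}\big].$$
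This suffices, because $\sqrt nh\ge1$ and $n^{-(s\wedge2)/2}\le v$. Outside that ball, $|w|\ge r_0\sqrt n/2$, so $|\nu\cdot w+y|\le2|w|\le\varrho|w|^2$ because $nv\to\infty$. This proves (A.4).

For any point $\zeta$ and $t>0$, integration parallel to the plane gives
$$\int_{|\nu\cdot w+y|\le t}|w-\zeta|^{1-d}e^{-c|w-\zeta|^2}dw\le C\int_{-t}^t\mathfrak l(u-\nu\cdot\zeta-y)\,du\le Ct\,\mathfrak l(\nu\cdot\zeta+y).$$
By (A.4), the part of $D$ with $i-1\le|w|<i$ lies in such a slab with $t=4\varrho i^2$, and it is empty unless $|y|\le Ci^2$. Summing over $i\geq1$ in (A.3), we obtain
$$|p_*^x-p_{\nu,y}|(\zeta)\le C\varrho\,\big[\mathfrak l(y)+\mathfrak l(\nu\cdot\zeta+y)\big]e^{-c|y|-c|\zeta|^2}.$$
Hence $\|p_*^x-p_{\nu,y}\|_2^2\le C\varrho^2\mathfrak l(y)^2e^{-c|y|}$. For fixed $x'$, the variable $y$ is affine in $x_d$ with slope of order $\sqrt n$. The integral over $\mathcal C$ is therefore at most $C\varrho^2h^{d-1}n^{-1/2}$. ∎

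*Proof of Lemma 4.3.* Exchanging $\alpha$ and $\beta$ if necessary, assume $y>0$. If $q$ is the kernel of the flat medium with interface $\nu^\perp$, then $p_{\nu,y}(\zeta)=q_1(y\nu,y\nu+\zeta)$. A change of $\nu$ amounts to a rotation of $\zeta$. So (A.2), used in both variables, gives
$$|p_{\nu,y}-p_{\tilde\nu,\tilde y}|(\zeta)\le C\big(|y-\tilde y|+|\nu-\tilde\nu|\big)e^{-c|\zeta|^2}.\tag{A.5}$$

The normal component of the flat diffusion is a piecewise linear function of a skew Brownian motion (see Lejay, 2006). With $\phi$ the standard normal density, the marginal of $p_{\nu,y}$ in direction $\nu$ equals
$$\frac2{\alpha+\beta}\,\phi\Big(\frac y\beta-\frac{y+t}\alpha\Big)\qquad\text{for }t<-y.\tag{A.6}$$
At $t=-y$ its left derivative is nonzero. By continuity of the flux, its right derivative is $\alpha^2/\beta^2$ times the left one.

On a fixed unit interval of sufficiently negative $t$, the $y$-derivative of (A.6) has constant sign and is bounded away from zero, since $\alpha\ne\beta$. Thus $\|p_{\nu,y}-p_{\nu,\tilde y}\|_1\ge c|y-\tilde y|$ for $|y-\tilde y|\le c_1$. By (A.5), at least half of this amount comes from a fixed ball, so a bound of the same form holds in $L^2$. Another application of (A.5) proves the first assertion.

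By (A.5) and (A.3), the map $(\tilde\nu,\tilde y)\mapsto p_{\tilde\nu,\tilde y}\in L^2$ extends continuously to $\tilde y=\pm\infty$, with Gaussian limits. By compactness, the second assertion follows once we show that $p_{\tilde\nu,\tilde y}=p_{\nu,y}$ implies $(\tilde\nu,\tilde y)=(\nu,y)$.

If the two planes differ, or if $\tilde y=\pm\infty$, then $p_{\tilde\nu,\tilde y}$ is smooth near almost every point of $\{\nu\cdot\zeta=-y\}$. By (A.2) and dominated convergence, its marginal in direction $\nu$ is differentiable at $-y$. The marginal of $p_{\nu,y}$ is not. If $(\tilde\nu,\tilde y)=(-\nu,-y)$, the one-sided derivatives are related by the factor $\beta^2/\alpha^2$ instead of $\alpha^2/\beta^2$, which is again impossible. ∎

## Appendix B. Proof of Corollary 1.2

We rewrite the generator in non-symmetric divergence form, a device familiar from equations whose coefficients are measurable in one direction. Since $s\ge2$, the field $\nu=\nabla f/\max(|\nabla f|,\Lambda^{-1})$ is a bounded Lipschitz extension of the unit normal. With $c$ the ellipticity constant of $a_\pm$, put
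$$m_\pm=\frac1{\max(\nu\cdot a_\pm\nu,\,c)},\qquad u_\pm=m_\pm a_\pm\nu,\qquad A_\pm=m_\pm a_\pm+u_\pm\nu^\top-\nu u_\pm^\top.$$
Let $m$ and $A$ equal these Lipschitz fields on the respective sides of $\Gamma$. The symmetric part of $A$ is $ma$, and (I) holds for $\Lambda$ large enough.

On $\Gamma$ we have $\nu\cdot u_\pm=1$, and hence $\nu^\top A_+=\nu^\top=\nu^\top A_-$. The distributions $\sum_i\partial_iA_{ij}$ therefore have no part concentrated on $\Gamma$ and are bounded functions. Consequently
$$\mathscr Lu=\tfrac12\operatorname{tr}(a\nabla^2u)+b^0\cdot\nabla u\qquad(u\in C_c^\infty)$$
with a bounded field $b^0$. So the diffusion (1.1) solves the Itô equation with drift $b^0(X_t)$.

This equation has uniqueness in law. Indeed, after locally flattening $\Gamma$, its diffusion matrix is measurable in one variable and continuous in the others. For such coefficients the martingale problem is well posed (Kim and Krylov, 2007), and well-posedness is a local property.

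By Girsanov's theorem, $X$ thus has the law of (1.1) under an equivalent measure $\mathbb P^0$, and $d\mathbb P/d\mathbb P^0$ is bounded in $L^2(\mathbb P^0)$. Let $Z$ be the random variable whose expectation defines $R_n$. It is at most the discrete local time. By (3.4) and the bound $Ck^{-1/2}$ from Section 2, its $\mathbb P^0$-moments are bounded in $n$. Hence
$$\mathbb EZ\le C(\mathbb E^0Z^2)^{1/2}\le C(\mathbb E^0Z)^{1/4}(\mathbb E^0Z^3)^{1/4}\le C(\mathbb E^0Z)^{1/4},$$
and Theorem 1.1(i) applies to the right-hand side. ∎

## References

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 607–694.

Brutsche, J., Hahn, S. and Rohde, A. (2026). Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.

Brutsche, J. and Rohde, A. (2025). The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE. arXiv:2503.07022.

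Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Davies, E. B. (1997). Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.* **55**, 105–125.

Fan, J., Kim, K., Nagayasu, S. and Nakamura, G. (2013). A gradient estimate for solutions to parabolic equations with discontinuous coefficients. *Electron. J. Differential Equations*. Numbering as in arXiv:1103.0832.

Hoffmann, M. and Ray, K. (2022). Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

Kallianpur, G. and Robbins, H. (1953). Ergodic property of the Brownian motion process. *Proc. Natl. Acad. Sci. USA* **39**, 525–533.

Kim, D. and Krylov, N. V. (2007). Elliptic differential equations with coefficients measurable with respect to one variable and VMO with respect to the others. *SIAM J. Math. Anal.* **39**, 489–506.

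Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lacour, C. (2007). Adaptive estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.* **43**, 571–597.

Lejay, A. (2006). On the constructions of the skew Brownian motion. *Probab. Surv.* **3**, 413–466.

Lejay, A., Mordecki, E. and Torres, S. (2014). Is a Brownian motion skew? *Scand. J. Stat.* **41**, 346–364.

Lejay, A. and Pigato, P. (2018). Statistical estimation of the oscillating Brownian motion. *Bernoulli* **24**, 3568–3602.

Lierl, J. and Saloff-Coste, L. (2020). Parabolic Harnack inequality for time-dependent non-symmetric Dirichlet forms. *J. Math. Pures Appl.* **140**. Numbering as in arXiv:1205.6493.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

Reiß, M., Strauch, C. and Trottner, L. (2023). Change point estimation for a stochastic heat equation. arXiv:2307.10960.

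Tiepner, A. and Trottner, L. (2024). Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.

Van Werde, A. and Sanders, J. (2024). Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.
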